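\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fb}{\overline{f}}
\newcommand{\PP}{\mathcal{P}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{assumption}{Assumptions}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Constrained convex optimization under unknown growth:\\
the cost of the multiplier and of the number of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex programs whose functions need not be differentiable or Lipschitz continuous,
given a first-order oracle and a bound $R$ on the distance to a solution. Without constraints,
$K$ subgradient steps reach the error $D(R/\sqrt K)$, where $D$ is the unknown growth function
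at the solution. We determine what replaces this bound under constraints. For every convex $D$
and every bound $\Lambda$ on the Lagrange multiplier we find, up to absolute constants in $K$,
the best dimension-free error of a method that has the optimal rate on Lipschitz problems. A
subgradient method attains it when given $\Lambda$, and loses a logarithm of the multiplier
otherwise. Among all methods given $R$ and $\Lambda$, the smallest $r$ for which the error
$D(r)$ can be guaranteed for every $D$ is of order
$R\min\{(1+\Lambda)^{1/3}K^{-1/2},K^{-1/3}\}$. When each of $m$ constraints is measured against
its own growth function, deterministic methods need a number of oracle calls quadratic in $m$.
We match this up to an additive term that is logarithmic in the scale of the constraints.
\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{prob}
\begin{aligned}
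\min_{x\in\RR^d}\ &f(x)\\
\text{s.t. }&f_i(x)\leq 0,\quad i=1,\dots,m,
\end{aligned}
\end{equation}
where all functions are convex and finite on $\RR^d$. An affine equation $h(x)=0$ is covered by
the constraint $|h(x)|\leq0$. We ask what a first-order method can guarantee when it is told
nothing about how fast these functions grow.

Metel and Takeda \cite{metel} sought such a general purpose method, with maxima of quadratics
among their examples. They proved that weighted dual averaging \cite{nesterov2009}, applied to a
Lagrangian with one aggregated multiplier, converges at the rate $O(1/\sqrt K)$ under Slater's
condition. The exponent is optimal. The constant is proportional to a Lipschitz constant over a
ball that contains both the solution and the starting point. That constant can be arbitrarily
larger than the slopes near the solution, and it is natural to ask how much of it is needed.

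Other guarantees for \eqref{prob} also control the constraints away from the solution. Polyak's
switching method \cite{polyak} has been analyzed for general objectives with Lipschitz
constraints \cite{bayandina,stonyakin}, for maxima of H\"older smooth constraints
\cite{nesterov2023}, and under relative Lipschitz continuity \cite{titov}. Grimmer and Li
\cite{grimmerli} obtain rates and stopping criteria for strongly convex problems of at most
quadratic growth. Deng, Lan and Lin \cite{deng} give parameter-free level methods for H\"older
smooth problems. For Lipschitz problems, the number of switching iterations depends neither on
the Lagrange multiplier nor on $m$ \cite[Section 3.2]{nesterovbook}.

Without constraints, only the behaviour near the solution $x^*$ matters. Suppose that
$f(x)-f(x^*)\leq D(\norm{x-x^*})$ and $\norm{x_0-x^*}\leq R$. By results of Shor \cite{shor},
Nesterov \cite[Section 3.2]{nesterovbook} and Grimmer \cite{grimmer}, $K$ normalized subgradient
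steps reach the error $D(\delta)$, where $\delta=R/\sqrt K$, without knowledge of $D$.

We find the constrained counterpart of this bound. Let $D$ bound both the objective gap and the
constraint violation, and let $\Lambda\in[0,\infty]$ bound the multiplier. For $\mu\geq1$ define
\begin{equation}\label{psi}
\Psi(\delta):=D(\delta)+\delta\,\inf_{t>0}
\frac{D(t)+\mu^{-1}\min\{\Lambda D(\delta),\,RD'(0)\}}{t}.
\end{equation}
Our results are as follows.
\begin{enumerate}
\item A method given $R$, $\Lambda$ and $\mu$, but not $D$, has objective gap at most
$\mu D(3\delta)$ and violation at most $44\Psi(6\delta)$ after $4K$ oracle calls. It can do
without $\Lambda$ at a logarithmic cost (Theorem~\ref{upper}).
\item Every method, randomized or not, whose objective gap is within a factor $\mu$ of the
optimal rate on Lipschitz problems has worst-case error at least $\Psi(\delta/16)/129$, for
every $D$ and $\Lambda$ (Theorem~\ref{lower}). For $\mu=1$, \eqref{psi} also gives the
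complexity of deterministic methods that must decide when to stop (Corollary~\ref{stop}).
\item The bound $D(R/\sqrt K)$ does not extend to \eqref{prob}. The best possible bound of this
form is $D(r)$ with $r$ of order $R\min\{(1+\Lambda)^{1/3}K^{-1/2},K^{-1/3}\}$
(Corollary~\ref{radius}).
\item If each function is measured against its own growth at radius $r\leq R/8$, deterministic
methods need $\Omega(m^2R^4/r^4)$ calls. This is attained up to an additive term that is
logarithmic in the scale of the constraints (Section~\ref{sep}).
\end{enumerate}
The second term of \eqref{psi} is at most $D(\delta)$ if $\Lambda=0$ or if $D$ is linear. It
matters only when constraints and non-Lipschitz growth occur together, as they do in
\cite{metel}. For example, take $D(t)=Lt+Mt^2/2$, $\mu=1$ and $\Lambda=\infty$. The coefficient
of $\delta$ in \eqref{psi} is then of order $L+\sqrt{LMR}$. It is $L$ without constraints, and
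$L+MR$ if one uses a Lipschitz constant over the ball.

Unlike the method of \cite{metel}, ours take $R$ as an input. The lower bounds need a dimension
at least proportional to $K$. They measure the cost of not knowing $D$: a switching method that
is promised $D$ can choose its tolerance accordingly and reach the error $D(3\delta)$.

We build on several known ideas. The algorithms combine Shor's analysis, Polyak's switching rule,
exact penalties, and accuracy certificates in the sense of \cite{nor}. The lower bounds use the
hard function of Nemirovski and Yudin \cite{ny}, with a sign-revealing argument like that of
\cite{braun}. Pairs of indistinguishable problems from different classes are a standard way to
limit adaptivity; see \cite{carmon} for stochastic optimization.

\section{Preliminaries}

Norms are Euclidean. An oracle call at $x$ returns the value and one subgradient of each of
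$f,f_1,\dots,f_m$. The choice of subgradients is regarded as part of the problem. We make the
following assumptions throughout.

\begin{assumption}\label{assump}\leavevmode
\begin{enumerate}
\item The functions $f,f_1,\dots,f_m:\RR^d\to\RR$ are convex.
\item A point $x_0$ and a number $R>0$ are given, and \eqref{prob} has an optimal solution $x^*$
in $X:=\{x:\norm{x-x_0}\leq R\}$.
\end{enumerate}
\end{assumption}

Write $f^*=f(x^*)$, and define the violation and the error by
\[
\fb(x):=\max\{0,f_1(x),\dots,f_m(x)\},\qquad e(x):=\max\{f(x)-f^*,\fb(x)\}.
\]
As in \cite{metel}, $x$ is $(\epsilon_1,\epsilon_2)$-optimal if $f(x)-f^*\leq\epsilon_1$ and
$\fb(x)\leq\epsilon_2$. The multiplier $\lambda^*$ is the least $\lambda\geq0$ such that
$f+\lambda\fb\geq f^*$ on $\RR^d$, with $\lambda^*=\infty$ if there is none. Under strong
duality, $\lambda^*$ is at most the $\ell_1$ norm of any optimal dual solution.

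A \emph{growth function} is a convex nondecreasing $D:[0,\infty)\to[0,\infty)$ with $D(0)=0$. The
ratio $D(t)/t$ is nondecreasing, and its infimum is $D'(0)$. The problem \emph{has growth $D$} if
\[
e(x)\leq D(\norm{x-x^*})\quad\text{for all }x\in\RR^d.
\]
This does not restrict the problem. The function $t\mapsto\max_{\norm z\leq1}e(x^*+tz)$ is always
a growth function, and it is the least nondecreasing bound of this kind. We denote by
$\PP(D,\Lambda)$ the problems, in any dimension, that have growth $D$ and $\lambda^*\leq\Lambda$.
Under growth $D$, every subgradient of $f$ at $x^*$ has norm at most $D'(0)$. Hence
\begin{equation}\label{super}
f(x)\geq f^*-2RD'(0)\quad\text{for all }x\in X.
\end{equation}
We set $\delta:=R/\sqrt K$ and
\[
S(z):=\inf_{t>0}\frac{D(t)+z}{t},\qquad \Gamma(u):=\min\{\Lambda D(u),RD'(0)\},
\]
with $\Gamma\equiv RD'(0)$ if $\Lambda=\infty$. Then \eqref{psi} reads
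$\Psi(u)=D(u)+uS(\Gamma(u)/\mu)$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

\begin{property}\label{Sprop}
On $[0,\infty)$ the function $S$ is nondecreasing, subadditive, and at least $D'(0)$. For
$c\geq1$ and $u>0$,
\[
S(cz)\leq cS(z),\qquad D(u)\leq uS(D(u))\leq2D(u),\qquad c\Psi(u)\leq\Psi(cu).
\]
\end{property}

\begin{proof}
$S$ is an infimum of increasing affine functions, so it is concave and nondecreasing. Also
$S(0)=D'(0)\geq0$. This gives subadditivity and the first inequality. We have
$(D(t)+D(u))/t\geq D(u)/u$ for all $t$, by the second summand if $t\leq u$ and by the first if
$t\geq u$. Taking $t=u$ gives $uS(D(u))\leq2D(u)$. The last inequality follows from
$cD(u)\leq D(cu)$ and the monotonicity of $S$ and $\Gamma$.
\end{proof}

Our algorithms consist of \emph{runs}. A run starts at $x_1=x_0$ and takes the steps
\begin{equation}\label{step}
x_{k+1}=\Pi_X\left(x_k-\alpha_k\frac{G_k}{\norm{G_k}}\right),
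\end{equation}
where $\Pi_X$ is the projection onto $X$ and $G_k\neq0$. Let
$v_k:=\langle G_k,x_k-x^*\rangle/\norm{G_k}$, so that $|v_k|\leq2R$. The next two properties are
variants of the classical analysis in \cite{shor,nesterovbook}.

\begin{property}\label{regret}
If $\alpha_k=R/\sqrt k$, then $\sum_{i=1}^kv_i\leq3R\sqrt k$ for all $k$. If
$\alpha_k\equiv\alpha$, then $\sum_{i\in I}(v_i-\alpha/2)\leq2R^2/\alpha$ for every interval $I$
of steps.
\end{property}

\begin{proof}
Let $d_i=\norm{x_i-x^*}\leq2R$. Since $\Pi_X$ is nonexpansive,
$v_i\leq(d_i^2-d_{i+1}^2)/(2\alpha_i)+\alpha_i/2$. For nonincreasing step sizes, the first terms
sum to at most $2R^2/\alpha_k$ over any interval ending at $k$. It remains to use
$\sum_{i\leq k}i^{-1/2}\leq2\sqrt k$.
\end{proof}

\begin{property}\label{key}
Let $\phi$ be convex with $\phi(x)\leq D(\norm{x-x^*})$ for all $x$, and let
$G_k\in\partial\phi(x_k)$. Then
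\[
v_k\geq t+\frac{\phi(x_k)-D(t)}{\norm{G_k}}\quad\text{for all }t\geq0.
\]
In particular, $v_k\leq t$ implies $\phi(x_k)\leq D(t)$.
\end{property}

\begin{proof}
At $x=x^*+tG_k/\norm{G_k}$, the subgradient inequality gives
$D(t)\geq\phi(x)\geq\phi(x_k)+\norm{G_k}(t-v_k)$.
\end{proof}

\section{Penalty and switching method}

A switching run works well once its feasibility tolerance exceeds $D(3\delta)$, but this number
is unknown. Our method searches for the smallest tolerance that it can certify within its budget.
The search is slowed by slightly infeasible points at which $f$ is far below $f^*$, so the method
first computes a lower bound on $f^*$. It uses two kinds of runs, both with
$\alpha_k=R/\sqrt k$.

The \emph{penalty run} $\mathrm{Pen}(p,k)$ takes $k$ steps with subgradients of $F=f+p\fb$. It
returns the queried point $y$ with the least value of $F$, and the number
\[
\ell=F(y)-\frac{3R\sqrt k}{W},\qquad W=\sum_{i=1}^k\frac1{\norm{G_i}}.
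\]
If it meets $G_i=0$, it returns $y=x_i$ and $\ell=F(x_i)$ at once.

The \emph{switching run} $\mathrm{Sw}(\epsilon,\ell)$ takes a \emph{constraint step} with
$G_k\in\partial\fb(x_k)$ if $\fb(x_k)>\epsilon$. Here $G_k\neq0$ because the problem is
feasible. Otherwise it takes an \emph{objective step} with $G_k\in\partial f(x_k)$. A constraint
step has weight $1/\norm{G_k}$ and an objective step has weight $\mu/\norm{G_k}$. Let $W_k$ be
the total weight of the first $k$ steps. The run stops at an objective step with $G_k=0$ or
$f(x_k)\leq\ell$, or as soon as $\epsilon W_k>3R\sqrt k$. It returns the point with the least
value of $f$ among its objective steps.

\begin{algorithm}[ht]
\caption{Penalty and switching method}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $R$, $K\geq1$, $\mu\geq1$, and optionally $\Lambda\geq\lambda^*$.
\STATE If $\Lambda$ is given, run $\mathrm{Pen}(2\mu,K)$ and, when $\Lambda<\infty$, also
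$\mathrm{Pen}(2\max\{\mu,\Lambda\},K)$. If not, run
$\mathrm{Pen}(2^j\mu,\lfloor K/j^2\rfloor)$ for $1\leq j\leq\sqrt K$.\label{l:pen}
\STATE Let $\ell$ be the largest number returned. Among the points returned, let $y$ minimize
$\max\{\fb(y),(f(y)-\ell)/\mu\}$, and let $\epsilon$ be this minimum. If $\epsilon=0$, return
$\hat x=y$ and $\epsilon$.\label{l:init}
\STATE Repeat $y\gets\mathrm{Sw}(\epsilon/2,\ell)$, $\epsilon\gets\epsilon/2$ until these runs
have made $K$ calls in total. An unfinished run changes neither $y$ nor
$\epsilon$.\label{l:halve}
\STATE Make one more switching run with tolerance $\epsilon$. Stop it only after $K$ steps or
when $G_k=0$.\label{l:last}
\STATE Return $\epsilon$ and the point $\hat x$ with the least value of $f$ among $y$ and the
objective steps of the last run.
\end{algorithmic}
\end{algorithm}

In the rest of this section the problem has growth $D$.

\begin{property}\label{pen}
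Let $p\geq1$. Set $b=0$ if $p\geq2\lambda^*$ and $b=2RD'(0)$ otherwise, and let
$E=2pD(6R/\sqrt k)+2b$. The output of $\mathrm{Pen}(p,k)$ satisfies
\[
0\leq f^*-\ell\leq E,\qquad f(y)-\ell\leq E,\qquad \fb(y)\leq2E/p.
\]
\end{property}

\begin{proof}
By the definition of $\lambda^*$ or by \eqref{super},
\begin{equation}\label{Flow}
F(x)\geq f^*-b+\tfrac p2\fb(x)\quad\text{for all }x\in X.
\end{equation}
Property~\ref{key} applies to $\phi=F-f^*$ with $2pD$ in place of $D$. We sum it over the run
and use Property~\ref{regret}. For $t=0$ this gives $3R\sqrt k\geq(F(y)-f^*)W$, that is,
$\ell\leq f^*$. For $t=6R/\sqrt k$ it gives $3R\sqrt k\geq6R\sqrt k-(b+2pD(t))W$, that is,
$F(y)-\ell\leq E-b$. Both conclusions also hold if the run meets $G_i=0$, since $y$ then
minimizes $F$. Now $f(y)\leq F(y)$, and \eqref{Flow} yields $f^*-\ell+\frac p2\fb(y)\leq E$.
\end{proof}

The next property bounds the length of a switching run without bounding any single subgradient.

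\begin{property}\label{sw}
Let $\epsilon>0$ and $\Delta=f^*-\ell\geq0$. Then $\mathrm{Sw}(\epsilon,\ell)$ returns a
$(\mu\epsilon,\epsilon)$-optimal point after at most
\[
1+\left(\frac{3R\,S(\epsilon+\Delta/\mu)}{\epsilon}\right)^2
\]
calls.
\end{property}

\begin{proof}
If the run stops with $G_k=0$ or $f(x_k)\leq\ell$, then $f(x_k)\leq f^*$. Suppose instead that it
stops with $\epsilon W_k>3R\sqrt k$, and that no objective step has gap at most $\mu\epsilon$.
Property~\ref{key} with $t=0$, applied to $f-f^*$ and to $\fb$, then gives
$\sum_{i\leq k}v_i\geq\epsilon W_k$. This contradicts Property~\ref{regret}. So the output
exists and is $(\mu\epsilon,\epsilon)$-optimal.

Now suppose that the run has not stopped after $k$ steps, and fix $t>0$. By Property~\ref{key},
constraint steps satisfy $v_i\geq t-D(t)/\norm{G_i}$. Objective steps have $f(x_i)>\ell$, so they
satisfy $v_i\geq t-(D(t)+\Delta)/\norm{G_i}$. Since $\mu\geq1$,
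\[
3R\sqrt k\geq kt-\left(D(t)+\frac\Delta\mu\right)W_k
\geq kt-\left(D(t)+\frac\Delta\mu\right)\frac{3R\sqrt k}{\epsilon}.
\]
Thus $\sqrt k\leq(3R/\epsilon)(D(t)+\epsilon+\Delta/\mu)/t$. Take the infimum over $t$.
\end{proof}

\begin{theorem}\label{upper}
Let the problem have growth $D$. Algorithm~\ref{alg1} makes at most $4K$ calls, its output
$\hat x$ is $(\mu\epsilon,\epsilon)$-optimal, and
\[
f(\hat x)-f^*\leq\mu D(3\delta).
\]
\begin{enumerate}
\item[(a)] If $\Lambda\in[\lambda^*,\infty]$ is given, then $\epsilon\leq44\,\Psi(6\delta)$.
\item[(b)] If no $\Lambda$ is given, then
$\epsilon\leq44\bigl(D(6\delta)+3\delta S(\Gamma(12J\delta)/\mu)\bigr)$, where
$J=2+\log_2(1+\lambda^*)$ and $\Gamma$ is taken with $\Lambda=\lambda^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Line~\ref{l:pen} makes at most $2K$ calls, and lines~\ref{l:halve} and~\ref{l:last} at most $K$
each. By Property~\ref{pen}, $\ell\leq f^*$. So $y$ is $(\mu\epsilon,\epsilon)$-optimal after
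line~\ref{l:init}, and it remains so by Property~\ref{sw}. The same then holds for $\hat x$. We
may assume that $\epsilon>0$ in line~\ref{l:init}.

\emph{Objective gap.} If $\epsilon<D(3\delta)$, the gap is at most
$\mu\epsilon\leq\mu D(3\delta)$. Otherwise consider the last run. If it meets $G_k=0$, the gap is
nonpositive. If not, Property~\ref{regret} gives a step with $v_k\leq3\delta$. By
Property~\ref{key} this cannot be a constraint step, and $f(x_k)-f^*\leq D(3\delta)$.

\emph{Penalty runs.} Let $E$ be the least of the bounds that Property~\ref{pen} gives for the
runs of line~\ref{l:pen}. Put $\bar\Gamma=\Gamma(6\delta)$ in case (a) and
$\bar\Gamma=\Gamma(12J\delta)$ in case (b). We claim that
\begin{equation}\label{Ebound}
E\leq8\bigl(\mu D(6\delta)+\bar\Gamma\bigr).
\end{equation}
In both cases the first run gives $E\leq4\mu D(6\delta)+4RD'(0)$, which proves the claim when
$\bar\Gamma=RD'(0)$. In case (a) with $\Lambda<\infty$, the second run gives
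$E\leq4(\mu+\Lambda)D(6\delta)$.

In case (b) with $\lambda^*\leq\mu$, the first run gives $E\leq4\mu D(6\delta)$. If
$\mu<\lambda^*<\infty$, let $j\geq2$ be the least index with $2^j\mu\geq2\lambda^*$. Then
$2^j\mu<4\lambda^*$, so $j\leq J$ and $\lambda^*>2^{j-2}\geq j/2$. If $j\leq\sqrt K$, run $j$ has
at least $K/(4j^2)$ steps and gives $E\leq8\lambda^*D(12J\delta)$. If $j>\sqrt K$, then
$\lambda^*D(12J\delta)\geq RD'(0)$, so $\bar\Gamma=RD'(0)$. This proves \eqref{Ebound}.

\emph{Halving.} Let $\epsilon_0$ be the tolerance in line~\ref{l:init}, and let
$\epsilon_j=2^{-j}\epsilon_0$. All penalties are at least $2\mu$, so Property~\ref{pen} gives
$\epsilon_0\leq E/\mu$ and $f^*-\ell\leq E$. Put $S_0=S(D(6\delta)+\bar\Gamma/\mu)$. By
\eqref{Ebound} and Property~\ref{Sprop},
\[
S\left(\epsilon_j+\frac{f^*-\ell}\mu\right)\leq16S_0,\qquad
\epsilon_0\leq8\bigl(D(6\delta)+RD'(0)\bigr)\leq8(6\delta+R)S_0\leq56RS_0.
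\]
Thus $\epsilon_j\leq28RS_0$ for $j\geq1$. By Property~\ref{sw}, the run with tolerance
$\epsilon_j$ needs at most
\[
1+(48RS_0/\epsilon_j)^2\leq(56RS_0/\epsilon_j)^2
\]
calls. Let $q$ be the index of the first run that is not completed. Summing over $j\leq q$ gives
$K\leq\frac43(56RS_0/\epsilon_q)^2$. The final tolerance therefore satisfies
\[
\epsilon=2\epsilon_q\leq130\,\delta S_0
\leq130\,\delta\left(\frac{D(6\delta)}{3\delta}+S(\bar\Gamma/\mu)\right),
\]
where the last step uses Property~\ref{Sprop}. This implies both (a) and (b).
\end{proof}

\section{Lower complexity bound}

Fix $K\geq1$, and let $n=8(K+1)$ and $\eta=\delta/8$. For $\sigma\in\{-1,1\}^n$ define
\[
H(y):=\eta+\max_{1\leq i\leq n}\sigma_iy_i,\qquad y^*:=-\eta\sigma.
\]
The function $H$ is convex and $1$-Lipschitz, $H(y^*)=0$, and $\norm{y^*}\leq R/2$. To answer a
query $y$, order the coordinates by decreasing $|y_i|$, breaking ties by index. The subgradient
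returned is $\sigma_i\mathbf e_i$, where $i$ is the first maximizer in this order and
$\mathbf e_i$ is the $i$th unit vector.

\begin{property}\label{hide}
Let $\sigma$ be uniformly random. Suppose that a possibly randomized procedure makes at most $K$
queries to $H$ and then names one more point. With probability at least $3/4$, $H\geq\eta$ at all
of these points.
\end{property}

\begin{proof}
For each point, scan the coordinates in the order above and reveal their signs until
$\sigma_iy_i\geq0$. If this happens, $i$ is the index returned and $H(y)\geq\eta$. If not, all
$n$ signs have been revealed. In both cases the answer depends only on revealed signs, so the
others remain independent and uniform. Each newly revealed sign ends the scan with conditional
probability at least $1/2$. The expected total number of revealed signs is thus at most
$2(K+1)=n/4$. By Markov's inequality, all $n$ are revealed with probability at most $1/4$.
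\end{proof}

All problems below have $x_0=0$ and are built from $H$ and functions that do not depend on
$\sigma$. Subgradients are computed from the answer for $H$ by the chain rule. For a maximum, the
first listed piece that attains it is used. Property~\ref{hide} therefore applies to any method
run on these problems.

The idea is to hide a linear constraint under a multiple of $H$. A method cannot tell whether the
hidden constraint is present. If it is absent, a good objective value can only be reached by
violating a steep visible constraint. If it is present, the solution lies far enough from the
steep constraint for the growth to stay below $D$.

\begin{theorem}\label{lower}
Let $\mu\geq1$, let $D$ be a growth function, and let $\Lambda\in[0,\infty]$. Consider a
possibly randomized method that makes at most $K$ calls. Suppose that, for every $M>0$ and every
problem with $M$-Lipschitz functions and $\lambda^*=0$,
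\begin{equation}\label{hyp}
f(\hat x)-f^*\leq\mu M\delta\quad\text{with probability at least }2/3.
\end{equation}
Then there is a problem in $\PP(D,\Lambda)$, in dimension $8K+9$, with one constraint and a
Slater point, on which
\[
e(\hat x)\geq\psi:=\tfrac1{129}\Psi(\delta/16)\quad\text{with probability greater than }1/3.
\]
If $\psi>D(\delta/16)$, the same bound holds for the violation $\fb(\hat x)$.
\end{theorem}

\begin{proof}
The variable is $x=(s,y)\in\RR\times\RR^n$. Put
\[
L=D'(0),\qquad A=D(\eta/2),\qquad B=\Gamma(\eta/2),\qquad\gamma=S(B/\mu)/128,
\]
so that $129\psi=A+64\gamma\eta$.

\emph{Case 1: $\gamma\eta\leq2A$}, or equivalently $\psi\leq A$. Take $f=D(\max\{H(y),0\})$ and
$f_1\equiv-1$. This is the classical unconstrained example composed with $D$; compare
\cite{kovalev}. The problem lies in $\PP(D,0)$, with solution $(0,y^*)$. By Property~\ref{hide},
for some $\sigma$ the gap is at least $D(\eta)\geq\psi$ with probability at least $3/4$.

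\emph{Case 2: $\gamma\eta>2A$}, so that $A<\psi<\gamma\eta/2$. Taking $t=\eta/2$ in the
definition of $S$ gives $A+B/\mu\geq64\gamma\eta>128A$. Hence $B>127\mu A\geq0$. Since
$B\leq RL$ and $A\geq L\eta/2$, we get $0<L\leq2A/\eta<\gamma$. Define
\begin{equation}\label{params}
a=\frac B{2L}\leq\frac R2,\qquad\theta=\frac L{32\mu\gamma}\leq1,
\qquad\text{and note that}\quad\frac Aa\leq\gamma\theta\leq L.
\end{equation}
We use the objective $f=L\max\{-s,0\}$ and the three pieces
\[
c_1=\frac{2A}\eta\Bigl(H(y)-\frac\eta2\Bigr),\qquad c_2=\gamma\bigl(\theta s+H(y)\bigr),\qquad
c_3=\frac Aa(s+a).
\]
Problem $P$ has the constraint $\max\{c_1,c_2\}\leq0$. Problem $P'$ has the constraint
$\max\{c_1,c_2,c_3\}\leq0$. The point $(-2a,y^*)$ is a Slater point of both.

In $P$, the point $(0,y^*)\in X$ is feasible and minimizes $f$ over the whole space. So $f^*=0$
and $\lambda^*=0$. The functions of $P$ are $2\gamma$-Lipschitz.

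We check that $P'\in\PP(D,\Lambda)$. Feasible points have $s\leq-a$, so $x^*=(-a,y^*)\in X$ is
optimal, with value $La$. Since $f+(La/A)c_3\geq La$, the multiplier is at most
$La/A=B/(2A)\leq\Lambda$. At distance $t$ from $x^*$, both $f-La$ and $c_3$ are at most
$Lt\leq D(t)$. Next, $c_1\leq(2A/\eta)(t-\eta/2)$. This is nonpositive for $t\leq\eta/2$, and it
is at most $D(t)$ for larger $t$ because $D(t)/t$ is nondecreasing. Finally, by the definition
of $S$,
\[
c_2\leq2\gamma t-\gamma\theta a=\frac{tS(B/\mu)-B/\mu}{64}\leq D(t).
\]

The oracles of $P$ and $P'$ agree wherever $H\geq\eta$. Indeed, for $s\leq0$ we have
$c_3\leq A\leq c_1$. For $s>0$, \eqref{params} gives
$c_3=A+As/a\leq\gamma\eta+\gamma\theta s\leq c_2$.

Run the method on $P$ with a uniformly random $\sigma$. By Property~\ref{hide} and \eqref{hyp},
two things hold together with probability at least $3/4-1/3>1/3$. First, $H\geq\eta$ at all
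queries and at the output $\hat x=(\hat s,\hat y)$. Second,
\begin{equation}\label{gapP}
-L\hat s\leq2\mu\gamma\delta=16\mu\gamma\eta.
\end{equation}
On this event the method, with the same random choices, also returns $\hat x$ on $P'$. By
\eqref{gapP}, $\theta\hat s\geq-\eta/2$, so $c_2(\hat x)\geq\gamma\eta/2>\psi$. For at least one
$\sigma$ the event has conditional probability greater than $1/3$.
\end{proof}

With its $4K$ calls, Algorithm~\ref{alg1} satisfies \eqref{hyp} with $6\mu$ in place of $\mu$.
By Property~\ref{Sprop}, all numerical factors in Theorems~\ref{upper}(a) and~\ref{lower} can be
absorbed into $K$. For $\mu=1$ the two theorems thus determine the optimal error for every $D$
and $\Lambda$. For larger $\mu$ they determine the optimal violation, unless it is already as
small as the unconstrained error.

The guarantee of \cite[Theorem 1]{metel}, with $R=1$ and initial multiplier $0$, also has the
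form \eqref{hyp} with an absolute constant $\mu$. Theorem~\ref{lower} therefore applies to that
method as well.

We next drop the hypothesis \eqref{hyp}. For fixed $\Lambda$, say that a method \emph{has radius
$r$} if, for every growth function $D$ and every problem in $\PP(D,\Lambda)$, it achieves
$e(\hat x)\leq D(r)$ with probability at least $2/3$.

\begin{corollary}\label{radius}
Let $K\geq4$ and $\kappa=\min\{1+\Lambda,\sqrt K\}$.
\begin{enumerate}
\item[(a)] The best radius of a method that is given $R$ and $\Lambda$ and makes at most $K$
calls is $\Theta(\kappa^{1/3}\delta)$. For $\Lambda=\infty$ this is $\Theta(RK^{-1/3})$.
\item[(b)] Such a method has radius $\Omega(\sqrt{\kappa/\mu}\,\delta)$ if it satisfies
\eqref{hyp}.
\item[(c)] If $\lambda^*<\infty$, then Algorithm~\ref{alg1} with $\mu=1$ and no $\Lambda$
achieves $e(\hat x)\leq D(r)$ with $r=O\bigl(\sqrt{(1+\lambda^*)\log(2+\lambda^*)}\,\delta\bigr)$.
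\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds we use that, for $0<u\leq r$,
\[
\Gamma(u)\leq\min\{\Lambda u,R\}\frac{D(r)}r,\qquad S(z)\leq\frac{D(r)+z}r.
\]
For (a), take $\mu=\kappa^{1/3}$ and $r=6\mu\delta$. Then $\Gamma(6\delta)/\mu\leq\mu D(r)$, so
$\Psi(6\delta)\leq3D(r)$. Theorem~\ref{upper}(a) gives $e(\hat x)\leq132D(r)\leq D(132r)$. Using
$\lfloor K/4\rfloor$ in place of $K$ changes only the constant. For (c), take
$r=12\delta\sqrt{2(1+\lambda^*)J}$. This is at least $12J\delta$ because $J\leq2(1+\lambda^*)$.
Then $3\delta S(\Gamma(12J\delta))\leq D(r)$, and Theorem~\ref{upper}(b) gives
$e(\hat x)\leq D(88r)$.

For (b), let the method have radius $r>0$, and take $D(t)=t+(R/r)\max\{t-r,0\}$. Then $D(r)=r$
and $D'(0)=1$. Also $S(z)\geq z/r$ for $0\leq z\leq R$, and
$\min\{\Lambda,\sqrt K\}\delta/16\leq\Gamma(\delta/16)\leq R$. Theorem~\ref{lower} gives
\[
129r\geq\frac\delta{16}+\frac{\min\{\Lambda,\sqrt K\}\,\delta^2}{256\mu r}.
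\]
Hence $\mu r^2=\Omega(\kappa\delta^2)$, which is (b). An $M$-Lipschitz problem has growth
$t\mapsto Mt$, so every method of radius $r$ satisfies \eqref{hyp} with
$\mu=\max\{1,r/\delta\}$. Substituting this value gives the lower bound in (a).
\end{proof}

A method may also be given a target accuracy instead of a budget. Call a deterministic method
\emph{valid} if, given $\epsilon>0$, $R$ and $\Lambda$, it stops with $e(\hat x)\leq\epsilon$ on
every problem with $\lambda^*\leq\Lambda$.

\begin{corollary}\label{stop}
Take $\mu=1$, and let $K_\epsilon$ be the least integer $K\geq1$ with
$\Psi(R/\sqrt K)\leq\epsilon$. There is a valid method that, for every $D$, stops within
$O(K_\epsilon)$ calls on $\PP(D,\Lambda)$. If any valid method stops within $K\geq1$ calls on
all of $\PP(D,\Lambda)$, then $K=\Omega(K_\epsilon)$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg1} with $K=1,2,4,\dots$ until the tolerance it returns is at most
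$\epsilon$. Since $44\Psi(6\delta)\leq\Psi(264\delta)$, this happens once
$K\geq264^2K_\epsilon$.

For the converse, suppose that $\epsilon<\psi$. Truncate the method after $K$ calls and follow
the proof of Theorem~\ref{lower}, fixing a $\sigma$ for which the event of Property~\ref{hide}
occurs. Case~1 contradicts validity at once. In Case~2 the method stops within $K$ calls on
$P'$, so it stops on $P$ with the same output. Its gap on $P$ is at most
$\epsilon<\gamma\eta/2$, so \eqref{gapP} holds. Its violation on $P'$ then exceeds $\psi$, again
a contradiction. Thus $\epsilon\geq\psi\geq\Psi(\delta/2064)$, and $K_\epsilon\leq2064^2K$.
\end{proof}

\section{Separate growth functions}\label{sep}

With a common growth function, one steep constraint weakens the guarantee for all the others. We
now measure each function in its own units. Let $D_0,\dots,D_m$ be unknown growth functions with
\[
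f(x)-f^*\leq D_0(\norm{x-x^*}),\qquad f_i(x)\leq D_i(\norm{x-x^*}),\quad i=1,\dots,m.
\]
Given radii $r_0,\dots,r_m\in(0,R]$ and a smallest tolerance $\tau>0$, the goal is a point with
\begin{equation}\label{goal}
f(\hat x)-f^*\leq D_0(r_0),\qquad f_i(\hat x)\leq\max\{\tau,D_i(r_i)\},\quad i=1,\dots,m.
\end{equation}
If the numbers $D_i(r_i)$ were known, they could serve as switching tolerances. By
Properties~\ref{regret} and~\ref{key}, $O(R^2/\min_{i\geq0}r_i^2)$ calls would then suffice for
any $m$. When they are unknown, the cost is governed by
\[
Q:=\sum_{i=1}^m\frac R{r_i}.
\]
Algorithm~\ref{alg2} keeps one tolerance for each constraint. It doubles a tolerance only when
the recent steps prove that it is too small.

\begin{algorithm}[ht]
\caption{Switching method with separate tolerances}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $R$, $r_0,\dots,r_m$, $\tau$. Set $x_1=x_0$, $\alpha=r_0/(10Q)$,
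and $\tau_i=\tau$, $Z_i=0$ for $i=1,\dots,m$.
\FOR{$k=1,2,\dots$}
\IF{$f_i(x_k)>\tau_i$ for some $i$}
\STATE Choose such an $i$ and $G_k\in\partial f_i(x_k)$. The step is \emph{shallow on $i$} if
$f_i(x_k)<2\alpha\norm{G_k}$, and \emph{deep} otherwise. If it is shallow, add $r_i/2$ to $Z_i$.
\ELSE
\STATE Take an objective step with $G_k\in\partial f(x_k)$. If $G_k=0$, return $x_k$. Subtract
$2R$ from every $Z_j$.
\ENDIF
\STATE Compute $x_{k+1}$ by \eqref{step} with $\alpha_k=\alpha$. Subtract $\alpha/2$ from every
$Z_j$.
\STATE For each $j$ with $Z_j>2R^2/\alpha$, double $\tau_j$ and reset $Z_j$ to $0$.
\STATE Let $k_{\rm o}$ and $k_{\rm d}$ count the objective and deep steps so far. If
$r_0k_{\rm o}+2\alpha k_{\rm d}-\alpha k/2>2R^2/\alpha$, return the point with the least value
of $f$ among the objective steps.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{sepupper}
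Let $\epsilon_i=8\alpha D_i(r_i)/r_i$ and
$N=\log_2\max\{1,\epsilon_1/\tau,\dots,\epsilon_m/\tau\}$. Algorithm~\ref{alg2} stops after at
most
\[
1+\left(\frac{10QR}{r_0}\right)^2\left(2+(N+1)\frac{r_0}R\right)
\]
calls. Its output satisfies $f(\hat x)-f^*\leq D_0(r_0)$ and
$f_i(\hat x)\leq\max\{\tau,\epsilon_i\}$ for $i=1,\dots,m$. In particular \eqref{goal} holds.
\end{theorem}

\begin{proof}
By Property~\ref{key} with $t=0$, shallow steps have $v_k\geq0$ and deep steps have
$v_k\geq2\alpha$. Objective steps have $v_k\geq-2R$.

Suppose that $\tau_i$ is about to be doubled. Let $I$ be the interval of steps since the last
reset of $Z_i$, or since the start. If every step in $I$ that is shallow on $i$ had
$v_k\geq r_i/2$, Property~\ref{regret} would give
$Z_i\leq\sum_{k\in I}(v_k-\alpha/2)\leq2R^2/\alpha$. So one such step has $v_k<r_i/2$.
Property~\ref{key} with $t=r_i$ then gives $\norm{G_k}<2D_i(r_i)/r_i$, and
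\[
\tau_i<f_i(x_k)<2\alpha\norm{G_k}<\epsilon_i/2.
\]
Thus $\tau_i\leq\max\{\tau,\epsilon_i\}$ at all times, and $\tau_i$ is doubled at most $N$
times. This proves the bounds on $f_i(\hat x)$. Also $\epsilon_i\leq D_i(r_i)$, since
$\alpha\leq r_i/10$.

If the algorithm stops with $G_k=0$, the gap is nonpositive. If it stops by the final test,
Property~\ref{regret} forces an objective step with $v_k<r_0$. By Property~\ref{key}, the gap at
that step is at most $D_0(r_0)$.

Suppose finally that the algorithm has not stopped after $k$ steps, of which $k_i$ were shallow
on $i$. Each reset removes at most $2R^2/\alpha+r_i/2\leq3R^2/\alpha$ from $Z_i$. Therefore
\[
\frac{r_i}2k_i-2Rk_{\rm o}-\frac{\alpha k}2\leq(N+1)\frac{3R^2}\alpha.
\]
Multiply by $2/r_i$ and sum over $i$. Since $Q\geq1$ and $Q\alpha/R\leq1/10$, we obtain
\[
k_{\rm d}=k-k_{\rm o}-\sum_{i=1}^mk_i\geq\frac9{10}k-5Qk_{\rm o}-6(N+1)\frac{QR}\alpha.
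\]
Insert this into the failed stopping test. The terms in $k_{\rm o}$ cancel because
$r_0=10Q\alpha$, leaving $1.3\,\alpha k\leq2R^2/\alpha+12(N+1)QR$. Hence
$k\leq(R/\alpha)^2(2+(N+1)r_0/R)$.
\end{proof}

When $N\leq R/r_0$, Algorithm~\ref{alg2} makes $O(R^2/\alpha^2)$ calls. Its objective gap is at
most $D_0(10Q\alpha)$, and its violations above $\tau$ are at most $8\alpha D_i(r_i)/r_i$. The
next theorem matches this trade-off, with $\delta$ in the role of $\alpha$.

\begin{theorem}\label{seplower}
Let $r_1,\dots,r_m\in(0,R/4]$, and let $D_1,\dots,D_m$ be growth functions with $D_j'(0)>0$. Let
$\mathcal C$ be the problems with a Slater point in which $f$ is $1$-Lipschitz and each $f_j$ is
$(D_j(r_j)/r_j)$-Lipschitz. Suppose that on every problem in $\mathcal C$ a deterministic method
makes at most $K$ calls and has objective gap at most $Q\delta/64$. Then there are an index $i$
and a problem in $\mathcal C$, in dimension $8K+9+m$, with $f_i(x)\leq D_i(\norm{x-x^*})$ for
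all $x$ and
\[
f_i(\hat x)\geq\frac\delta{32}\,\frac{D_i(r_i)}{r_i}.
\]
\end{theorem}

\begin{proof}
The variable is $x=(s,z,y)\in\RR\times\RR^m\times\RR^n$, and the objective is $f=\max\{-s,0\}$.
Put
\[
w_j=\frac R{Qr_j},\qquad\theta=\frac4Q\leq1,\qquad\gamma_j=\frac{D_j(r_j)}{2r_j},\qquad
\beta=\frac12\min_jD_j'(0),
\]
so that $\sum_jw_j=1$ and $0<\beta\leq\gamma_j$. Define the linear functions
$\xi_j(x)=\theta s+z_j-\langle w,z\rangle$. Then $\sum_jw_j\xi_j=\theta s$. Since
$\norm{\mathbf e_j-w}^2\leq2$, both $\xi_j$ and $\xi_j+H$ are $2$-Lipschitz.

Problem $P_0$ has the constraints $f_j=\max\{\beta H,\gamma_j(\xi_j+H)\}$. Its optimal value is
$0$, attained at $(0,0,y^*)$. For $i=1,\dots,m$, let $x^i=(-R/2,-2r_i\mathbf e_i,y^*)\in X$.
Since $\theta R/2=2r_iw_i$, we have $\xi_i(x^i)=-2r_i$ and $\xi_j(x^i)=0$ for $j\neq i$. Problem
$P_i$ has the constraints
\[
f_j=\max\Bigl\{\beta H,\ \gamma_j(\xi_j+H),\
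\frac{\beta\eta}R\bigl(\xi_j-\xi_j(x^i)\bigr)\Bigr\},\qquad j=1,\dots,m.
\]
The point $x^i$ is feasible for $P_i$. Averaging the third pieces with the weights $w_j$ shows
that feasible points have $s\leq-R/2$. So $x^i$ is optimal. Each of $P_0,\dots,P_m$ has a Slater
point, obtained from its solution by decreasing $s$ and doubling $y^*$. Each $f_j$ is
$2\gamma_j$-Lipschitz, so all these problems lie in $\mathcal C$.

Consider $f_i$ in $P_i$ at distance $t$ from $x^i$. Its first and third pieces are at most
$2\beta t\leq D_i(t)$. Its second piece is at most $2\gamma_i(t-r_i)\leq D_i(t)$. So $f_i$ has
the required growth.

The oracles of all $m+1$ problems agree wherever $H\geq\eta$. Indeed, the third piece is at most
$(\beta\eta/R)(\xi_j+R/2)$. This is at most $\beta H$ if $\xi_j\leq0$, and at most
$\gamma_j(\xi_j+H)$ if $\xi_j>0$.

By Property~\ref{hide}, there is a $\sigma$ for which $H\geq\eta$ at all queries and at the
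output of the method on $P_0$. The method then returns the same $\hat x$ on every $P_i$. Its
guarantee on $P_0$ gives $-\hat s\leq Q\delta/64$, that is, $\theta\hat s\geq-\eta/2$. Hence
\[
\sum_jw_j\bigl(\xi_j(\hat x)+H(\hat y)\bigr)=\theta\hat s+H(\hat y)\geq\eta/2.
\]
For some $i$ we thus have $f_i(\hat x)\geq\gamma_i\eta/2=\delta D_i(r_i)/(32r_i)$ in $P_i$.
\end{proof}

\begin{corollary}\label{msq}
Let $r_1,\dots,r_m\leq R/8$, and suppose that $T:=(QR/r_0)^2\geq128^2$. Algorithm~\ref{alg2}
achieves \eqref{goal} in $O(T(1+Nr_0/R))$ calls. Every deterministic method that achieves
\eqref{goal} for all problems and all their growth functions makes more than $T/128^2$ calls on
some problem with $N=O(\log T)$. If all radii equal $r$, then $T=m^2R^4/r^4$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{sepupper}. For the lower bound let
$K=\lfloor T/128^2\rfloor$, so that $r_0\leq Q\delta/128$. We apply Theorem~\ref{seplower} with
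the radii $2r_i$, which halves $Q$, and with
\[
D_i(t)=\frac\tau{r_i}\Bigl(t+9\sqrt K\max\{t-r_i,0\}\Bigr).
\]
In the class $\mathcal C$, each $f_j$ has Lipschitz constant $O(\tau\sqrt K/r_j)$, so
$N=O(\log T)$. If the method made at most $K$ calls on all of $\mathcal C$, the theorem would
give a problem in which $f_i$ has growth $D_i$ and
\[
f_i(\hat x)\geq\frac\delta{32}\cdot\frac{9\tau\sqrt K}{2r_i}\geq\frac98\tau.
\]
Since $D_i(r_i)=\tau$, this contradicts \eqref{goal}.
\end{proof}

\section{Conclusion}

For Lipschitz convex programs, the first-order oracle complexity depends neither on the Lagrange
multiplier nor on the number of constraints. We have shown that both matter once the growth of
the functions is unknown. Given bounds on the distance and on the multiplier, \eqref{psi} with
$\mu=1$ is the best dimension-free error of a method that is optimal on Lipschitz problems, up to
constant factors in $K$, and normalized subgradient steps attain it. With separate growth
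functions, the cost for deterministic methods is quadratic in the number of constraints. We have
not determined whether the logarithmic terms in Theorems~\ref{upper}(b) and~\ref{sepupper} are
necessary, or whether randomization reduces the dependence on $m$.

\begin{thebibliography}{99}

\bibitem{bayandina}
Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A.: Mirror descent and
convex optimization problems with non-smooth inequality constraints. In: Large-Scale and
Distributed Optimization. Springer (2018)

\bibitem{braun}
Braun, G., Guzm\'an, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex
optimization via information theory. arXiv:1407.5144 (2014)

\bibitem{carmon}
Carmon, Y., Hinder, O.: The price of adaptivity in stochastic convex optimization. In:
Conference on Learning Theory (2024). arXiv:2402.10898

\bibitem{deng}
Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex
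and function-constrained optimization. arXiv:2412.06319 (2024)

\bibitem{grimmer}
Grimmer, B.: Convergence rates for deterministic and stochastic subgradient methods without
Lipschitz continuity. SIAM J. Optim. 29(2), 1350--1365 (2019)

\bibitem{grimmerli}
Grimmer, B., Li, D.: Some primal-dual theory for subgradient methods for strongly convex
optimization. arXiv:2305.17323 (2023)

\bibitem{kovalev}
Kovalev, D., Malinovsky, G.: Near-optimal methods for generalized Lipschitz convex optimization.
arXiv:2611.20318 (2026)

\bibitem{metel}
Metel, M.R., Takeda, A.: Primal-dual subgradient method for constrained convex optimization
problems. arXiv:2009.12769 (2020)

\bibitem{nor}
Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with
convex structure. Math. Oper. Res. 35(1), 52--78 (2010)

\bibitem{ny}
Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

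\bibitem{nesterovbook}
Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{nesterov2009}
Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. 120, 221--259
(2009)

\bibitem{nesterov2023}
Nesterov, Y.: Primal subgradient methods with predefined stepsizes. arXiv:2311.13838 (2023)

\bibitem{polyak}
Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. 8, 593--597
(1967)

\bibitem{shor}
Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer (1985)

\bibitem{stonyakin}
Stonyakin, F., Stepanov, A., Gasnikov, A., Titov, A.: Mirror descent for constrained
optimization problems with large subgradient values. arXiv:1908.00218 (2019)

\bibitem{titov}
Titov, A., Stonyakin, F., Alkousa, M., Ablaev, S., Gasnikov, A.: Analogues of switching
subgradient schemes for relatively Lipschitz-continuous convex programming problems.
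arXiv:2003.09147 (2020)

\end{thebibliography}

\end{document}
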